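# A short proof of the optimality theorem for Shu-Osher representations of Runge-Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Runge-Kutta method, explicit or implicit, has many Shu-Osher representations, and these supply stepsize coefficients for monotonicity. Ferracina & Spijker (2005b) showed that representations with prescribed column signs exist exactly when the coefficient matrix $K$ has those signs. In that case the supremum of the stepsize coefficients is Kraaijevanger's coefficient $R(|K|)$. It suffices to use representations of a special proportional form, and the supremum is attained if it is finite.

We give a shorter and more elementary proof of this theorem, with no added assumptions. Perron-Frobenius theory, spectral radii and nonnegative inverses are replaced by one bounded increasing iteration and a cancellation. The same argument recovers the interval property of Kraaijevanger's conditions and, for methods whose columns each have one sign, the equivalence of three optimization procedures.

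**Key words:** Runge-Kutta method, Shu-Osher representation, monotonicity, strong-stability-preserving (SSP), radius of absolute monotonicity.

## 1 Introduction.

### 1.1 Monotonicity and Shu-Osher representations.

One step of an $s$-stage Runge-Kutta process in a real vector space $\mathbb V$ has the form

$$y_i=u_{n-1}+\Delta t\sum_{j=1}^s\kappa_{ij}f_j(y_j)\quad(1\le i\le s+1),\qquad u_n=y_{s+1}.\tag{1.1}$$

The step is called *monotonic*, for a convex function $\|\cdot\|$ on $\mathbb V$, if $\|u_n\|\le\|u_{n-1}\|$. One wishes to deduce this from the corresponding property of Euler steps,

$$\|v+\tau_0\sigma_jf_j(v)\|\le\|v\|\quad(v\in\mathbb V,\ 1\le j\le s).\tag{1.2}$$

Here $\tau_0>0$ and the signs $\sigma_j=\pm1$ are given. Negative signs allow for downwind discretizations of conservation laws.

Following an idea of Shu & Osher (1988), one rewrites the stages as

$$y_i=\Big(1-\sum_{j=1}^s\lambda_{ij}\Big)u_{n-1}+\sum_{j=1}^s\big[\lambda_{ij}y_j+\Delta t\,\mu_{ij}f_j(y_j)\big].\tag{1.3}$$

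If the coefficients are admissible in the sense of Section 2.1, then (1.2) implies monotonicity for $0<\Delta t\le c\,\tau_0$, where $c$ is the least ratio $\lambda_{ij}/|\mu_{ij}|$; see Ferracina & Spijker (2005b, Theorem 2.1). We shall not use this fact, but it explains why one asks how large $c$ can be made for a given method.

### 1.2 Earlier work on the best representation.

Ferracina & Spijker (2005a) and Higueras (2005) connected the best value of $c$ with a coefficient introduced by Kraaijevanger (1991). The complete statement, which allows prescribed signs and needs no irreducibility assumption, is Theorem 2.6 of Ferracina & Spijker (2005b). It is the basis of the optimization procedures in that paper. For later accounts and extensions, see Spijker (2007) and Gottlieb, Ketcheson & Shu (2011).

The difficult direction is to derive Kraaijevanger's conditions from an arbitrary representation. Ferracina and Spijker do so by showing, through Perron-Frobenius theory, that an auxiliary matrix has a nonnegative inverse. They then express the relevant quantities in terms of that inverse. The same spectral step appears in recent work; see Gottlieb et al. (2026, Lemma 2). That paper and Weng, Yu & Zhu (2026) interpret Kraaijevanger's conditions by means of absorbing Markov chains.

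### 1.3 Outline of the paper.

In Section 2 we state and prove the theorem. The idea is to write Kraaijevanger's conditions as a system containing no inverse. Any admissible representation yields a solution of this system by iteration, and the required invertibility follows from the existence of a solution.

In Section 3 we deduce the equivalence of the optimization procedures. Section 4 compares the proof with the earlier one and identifies the borrowed ingredients.

## 2 The largest stepsize coefficient of a Runge-Kutta method.

### 2.1 Notation and definitions.

Let $K=(\kappa_{ij})$, $L=(\lambda_{ij})$ and $M=(\mu_{ij})$ be real $(s+1)\times s$ matrices. For any matrix $X$ of this size, $X_0$ consists of its first $s$ rows. We write $I$ for the $s\times s$ identity and $e$ for a column of ones of the appropriate length. Inequalities and absolute values are taken entry by entry, and $\gamma$ is always a finite real number.

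We call $(L,M)$ a *representation* of $K$ if

$$M=K-LK_0,\tag{2.1.a}$$

$$I-L_0\ \text{ is invertible},\tag{2.1.b}$$

$$L\ge0,\qquad Le\le e.\tag{2.1.c}$$

Given $D=\operatorname{diag}(\sigma_1,\dots,\sigma_s)$ with $\sigma_j=\pm1$, we call a representation *admissible* if $MD\ge0$. These are exactly conditions (2.5)–(2.8) of Ferracina & Spijker (2005b).

The stepsize coefficient $c(L,|M|)$ is the minimum of $\lambda_{ij}/|\mu_{ij}|$ over all $\mu_{ij}\ne0$, and is $\infty$ if $M=0$. Thus, for $\gamma\ge0$,

$$\gamma\le c(L,|M|)\iff L\ge\gamma|M|.\tag{2.2}$$

*Kraaijevanger's coefficient* $R(K)$ is the supremum of all $\gamma\ge0$ such that

$$I+\gamma K_0\ \text{ is invertible},\qquad\gamma K(I+\gamma K_0)^{-1}\ge0,\qquad\gamma K(I+\gamma K_0)^{-1}e\le e.\tag{2.3}$$

### 2.2 The optimality theorem.

The following two results are Theorems 2.6 and 2.5, respectively, of Ferracina & Spijker (2005b).

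**Theorem 2.1 (Ferracina and Spijker).** *Let $K$ and $D$ be given. An admissible representation of $K$ exists if and only if $KD\ge0$. When $KD\ge0$, the following hold.*

(a) *The supremum of $c(L,|M|)$ over all admissible representations equals $R(|K|)$.*

(b) *The supremum is unchanged if one allows only admissible representations with $L=\gamma|M|$ for some $\gamma\ge0$.*

(c) *Both suprema are attained if $R(|K|)<\infty$.*

**Theorem 2.2 (Ferracina and Spijker).** *For any $K$, condition (2.3) holds at every finite $\gamma$ with $0\le\gamma\le R(K)$.*

For precursors of Theorem 2.2, see Kraaijevanger (1991, Lemma 4.4) and Horváth (1998, Theorem 4).

### 2.3 Proof of Theorems 2.1, 2.2.

We work with the following system for an unknown $(s+1)\times s$ matrix $X$:

$$X=K(I-\gamma X_0),\qquad X\ge0,\qquad\gamma Xe\le e.\tag{2.4}$$

**Lemma 2.3.** *Let $K$ be arbitrary and $\gamma\ge0$.*

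(i) *If $K$ has a representation with $M\ge0$ and $L\ge\gamma M$, then (2.4) has a solution.*

(ii) *If $X$ solves (2.4), then (2.3) holds and $(\gamma X,X)$ is a representation of $K$.*

(iii) *If $\gamma>0$ and (2.3) holds, then (2.4) has a solution.*

*Proof.* 1. Let $J$ be the $(s+1)\times s$ matrix of ones, and choose $a\ge0$ with $K+aJ\ge0$. Under the assumptions of (i), the map

$$T(X)=M+(L-\gamma M)X_0$$

is order-preserving. It maps the closed bounded set $\{X:\ 0\le X\le K+aJ,\ \gamma Xe\le e\}$ into itself, since for $X$ in this set

$$0\le T(X)\le M+L(K_0+aJ_0)\le K+aJ,\qquad\gamma T(X)e\le\gamma Me+(L-\gamma M)e\le e.$$

The set contains $0$. Hence the iterates $0\le T(0)\le T^2(0)\le\cdots$ converge to a fixed point $X$ in the set. By (2.1.a), the equation $X=T(X)$ reads

$$X-LX_0=(K-LK_0)(I-\gamma X_0).$$

So $Z=X-K(I-\gamma X_0)$ satisfies $Z=LZ_0$. The first $s$ rows and (2.1.b) give $Z_0=0$, and then $Z=0$. This proves (i).

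2. If $X$ solves (2.4), then $K_0(I-\gamma X_0)=X_0$, so that

$$(I+\gamma K_0)(I-\gamma X_0)=I.$$

Both factors are therefore invertible, and $X=K(I+\gamma K_0)^{-1}$. This gives (2.3). It also gives $X=K-\gamma XK_0$, so $(\gamma X,X)$ satisfies (2.1). This proves (ii).

3. For (iii), take $X=K(I+\gamma K_0)^{-1}$. Then $I-\gamma X_0=(I+\gamma K_0)^{-1}$, which gives the equation in (2.4). The inequalities follow from (2.3), as $\gamma>0$. ■

*Proof of Theorem 2.1.* 1. The map $(L,M)\mapsto(L,MD)$ is a bijection from the representations of $K$ to those of $KD$. Since $|MD|=|M|$ and $|KD|=|K|$, we may assume $D=I$. Admissibility then means $M\ge0$.

If an admissible representation exists, Lemma 2.3 (i) with $\gamma=0$ gives $K=X\ge0$. Conversely, if $K\ge0$, then $(0,K)$ is admissible.

2. Let $K\ge0$, and let $\Gamma$ be the set of $\gamma\ge0$ for which (2.4) is solvable. It contains $0$, so $\sup\Gamma=R(K)$ by (ii) and (iii).

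For admissible $(L,M)$, every finite $\gamma\in[0,c(L,M)]$ lies in $\Gamma$, by (2.2) and (i). Hence $c(L,M)\le R(K)$. Conversely, for each $\gamma\in\Gamma$, part (ii) supplies an admissible pair $(\gamma X,X)$, and $c(\gamma X,X)\ge\gamma$. This proves (a) and (b).

3. Suppose $R(K)<\infty$, and choose $\gamma_k\in\Gamma$ tending to $R(K)$. Since $K\ge0$, every solution of (2.4) satisfies $0\le X\le K$. Solutions belonging to the $\gamma_k$ thus have a convergent subsequence, whose limit $X$ solves (2.4) with $\gamma=R(K)$. The pair $(\gamma X,X)$ attains both suprema. ■

*Proof of Theorem 2.2.* The case $\gamma=0$ is trivial, so let $0<\gamma\le R(K)$. Some positive number satisfies (2.3), so by (iii) and (ii) the matrix $K$ has a representation with $M\ge0$. Theorem 2.1, with $D=I$, now gives $K\ge0$ and an admissible representation with $c(L,M)\ge\gamma$. By (2.2), (i) and (ii), condition (2.3) holds at $\gamma$. ■

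## 3 Three procedures for finding optimal methods.

Let $\mathscr C$ be a class of $(s+1)\times s$ matrices $K$, each having a sign matrix $D$ with $KD\ge0$. Let $\bar{\mathscr C}$ consist of all corresponding admissible representations. The General Procedures of Ferracina & Spijker (2005b) maximize $\gamma$ under one of the following constraints:

- **I.** $L\ge\gamma|M|$ for some $(L,M)\in\bar{\mathscr C}$.
- **II.** $L=\gamma|M|$ for some $(L,M)\in\bar{\mathscr C}$.
- **III.** Condition (2.3), with $|K|$ in place of $K$, holds for some $K\in\mathscr C$.

Their Theorem 3.1 is the second assertion below.

**Theorem 3.1.** *For such a class $\mathscr C$, constraints I, II and III allow the same values $\gamma\ge0$. In particular, if $c^*=\max\{c(L,|M|):(L,M)\in\bar{\mathscr C}\}$ exists and is finite, then each procedure has maximum $c^*$.*

*Proof.* It suffices to compare the constraints for one $K$ and one $D$. As before, we may assume $D=I$ and $K\ge0$. The value $\gamma=0$ is allowed by all three; for I and II, take $(L,M)=(0,K)$.

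For $\gamma>0$, constraint I implies III by Lemma 2.3 (i), (ii). Constraint III implies II by (iii), (ii), and II plainly implies I. Finally, the maximum under I is $c^*$, by (2.2). ■

## 4 Comparison with the earlier proof and final remarks.

Take $D=I$ and put $E=L-\gamma M$. The table sets the proof in Ferracina & Spijker (2005b, Section 2.3) beside the present one.

| Task | Earlier proof | Present proof |
|---|---|---|
| Obtaining nonnegativity | $(I-E_0)^{-1}\ge I$, from comparison of spectral radii, Perron's theorem and a Neumann series | A bounded increasing sequence converges |
| Deriving (2.3) | Formulae for $(I+\gamma K_0)^{-1}$ and $\gamma K(I+\gamma K_0)^{-1}$ in terms of $(I-E_0)^{-1}$ | The iterates already satisfy the inequalities; cancel $I-L_0$ |
| Necessity of the signs of $K$ | A separate calculation with $(I-L_0)^{-1}$ | The case $\gamma=0$ |
| The endpoint $\gamma=R(K)$ | Continuity, with a factorization and a further spectral estimate to exclude singularity | Pass to the limit in (2.4) |

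The second step of the earlier proof can be compressed by using square matrices, as in the notation of Spijker (2007) and Gottlieb, Ketcheson & Shu (2011). After a zero column is appended to $K$, $L$ and $M$, it rests on the identity $(I-L)(I+\gamma K)=I-E$, where $I$ now has order $s+1$. That is the shortest form of the earlier route known to us. It still requires a proof that $I-E$ has a nonnegative inverse, and a proof that $I+\gamma K$ stays invertible at the endpoint. Section 2.3 never needs the first fact, and obtains the second without a separate argument.

In square notation, our iterates are the partial sums of $\sum_kE^kM$. The saving is that their convergence can be read off from (2.1.a) and (2.1.c), with no information about $\sum_kE^k$. Assumption (2.1.b) enters only in the cancellation. It cannot be omitted: for $s=1$, the matrices $K=(-1,-1)^T$, $L=(1,1)^T$ and $M=0$ satisfy (2.1.a), (2.1.c) and $M\ge0$, although $K$ is negative.

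The theorems are due to Ferracina and Spijker, and several ingredients of the proof are also known. The reduction by $D$ and the pair $(\gamma X,X)$, with $X=K(I+\gamma K_0)^{-1}$, are taken from their paper. This pair is the *canonical Shu-Osher form* of Gottlieb, Ketcheson & Shu (2011). The equation in (2.4) is the usual resolvent identity. Iterating upward from zero is the standard construction of minimal nonnegative solutions, familiar from hitting probabilities of Markov chains; cf. Norris (1997, Section 1.3). Our contribution is the proof of Lemma 2.3 (i) by an invariant set and cancellation, together with the use of (2.4) to treat the signs, the upper bound and the endpoint at once.
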